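# Exact storage capacity of diluted neural networks with degree-degree correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assortativity is known to raise the critical temperature $T_c$ up to which an attractor neural network can hold a single pattern. We prove that, in diluted networks, the same number is the storage capacity. We consider the Hebb rule with random patterns, symmetric synapses and sequential updating. The network is any simple graph with $1\ll\langle k\rangle\ll N$ and degrees $O(\langle k\rangle)$ whose adjacency matrix lies within $o(\langle k\rangle)$, in operator norm, of a positive block matrix with finitely many blocks. It may be assortative or disassortative, and need not be random. With $\alpha\langle k\rangle$ patterns and $\alpha<T_c$, there is a range of temperatures in which every pattern has an equilibrium state of exponentially long lifetime. For $\alpha\ge T_c$, the free energy has no retrieval state, stable or metastable, at any positive temperature. The maximum number of patterns is thus asymptotically the spectral radius of the network. If some block has degree below $2/\pi$ times that radius, the maximum can only be approached with the help of noise.

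## I. Background

An attractor neural network [1] is judged mainly by two numbers: how much noise it tolerates, and how many patterns it holds. For the fully connected network both were computed with replicas by Amit, Gutfreund and Sompolinsky [2], and the free energy has recently been identified rigorously [3]. Real neurons, however, contact only a small fraction of the others, and some have far more synapses than the rest. One would like to know how the two numbers depend on this wiring.

For noise there is a clear picture. Torres *et al.* [4] found that a broad degree distribution raises the critical temperature. De Franciscis, Johnson and Torres [5], using the ensembles of Ref. [6], showed that it rises further when hubs connect preferentially to hubs. Their aim was to describe the effect of such correlations regardless of how the network was formed. Their analysis is for one pattern, and they note that $P$ patterns would require a map in $3P$ dimensions. This leaves open whether a topology that protects one memory also makes room for more.

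Capacity has been studied chiefly without correlations. With random asymmetric dilution it is $2/\pi$ patterns per synapse of a neuron [7]. With random symmetric dilution, Watkin and Sherrington [8] obtained the value one by relating the model to the Sherrington–Kirkpatrick spin glass. That value rests on Toulouse's vertical phase boundary [9], now proved for the spin glass by Pei [10] using a theorem of Lopatto [11]. Reference [10] also studies reentrant ferromagnetic boundaries.

Uncorrelated heterogeneous networks have been treated with replicas [12, 13]. For large $\langle k\rangle$, the two instability lines of Ref. [12] meet at $\alpha=T=\langle k^2\rangle/\langle k\rangle^2$, which anticipates the uncorrelated case of our formula. Rigorous work gives lower bounds, for random dilution [14] and, under the stricter demand of exact recall, for graphs with a large spectral gap [15, 16].

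Three difficulties arise for correlated networks. Replica symmetry cannot be assumed at low temperature. The matrices describing correlations, including those of Ref. [5], are generally indefinite, so the multi-species Parisi formula of Ref. [17] does not apply. Finally, the usual passage from a diluted model to a Gaussian one [18] relies on independent edges, and says nothing about a given network.

Here we deal with all three, for the diluted networks specified in Sec. II B. We first show that the randomness of the patterns alone makes the crosstalk Gaussian, by a discrete form of the interpolation of Nourdin, Peccati and Viens [19]. We then derive cavity equations at every local extremum that can represent a state. This step follows ideas of Mourrat [20] and of Chen and Mourrat [21], and needs no formula for the free energy.

The equations show that the equilibrium state recalls at most one pattern (Theorem 1). They also exclude retrieval for $\alpha\ge T_c$, and an argument on the Nishimori line [22, 23] shows that this bound is sharp (Theorem 2). Lastly, they show that a sufficiently heterogeneous network loaded close to capacity loses all its retrieval states when it is cooled (Theorem 3).

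## II. Preliminary considerations

### A. Model neurons

There are $N$ neurons $s_i=\pm1$ on a simple undirected graph with adjacency matrix $\hat a$ and mean degree $d=\langle k\rangle$. Neuron $i$ carries a vector $\xi_i=(\xi_i^1,\dots,\xi_i^P)$ of pattern bits, all of which are independent fair signs. The synaptic weights are
$$\hat w_{ij}=\hat a_{ij}\,\xi_i\cdot\xi_j/d .$$
At each step a randomly chosen neuron is set to $\pm1$ with probability $\frac12[1\pm\tanh(\sum_j\hat w_{ij}s_j/T)]$. This is the sequential version of the dynamics in Ref. [5]. It is reversible with respect to
$$\mu(s)\propto e^{H(s)/T},\qquad H(s)=\sum_{i<j}\hat w_{ij}s_is_j .$$
We fix $T>0$ and let $N\to\infty$ with
$$d\to\infty,\qquad d/N\to0,\qquad P/d\to\alpha\in(0,\infty).$$
Throughout, $z$ is a standard Gaussian variable. The concentration inequalities we use can be found in Ref. [24].

### B. Correlated networks

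The neurons are divided into a fixed number $n$ of *classes*, of sizes $N_a$ with $N_a/N\to p_a>0$. Let $W$ be a symmetric $n\times n$ matrix with positive entries, normalized by $\sum_{a,b}p_ap_bW_{ab}=1$. For $i\ne j$ in classes $a$ and $b$ put $\hat\epsilon_{ij}=dW_{ab}/N$, and put $\hat\epsilon_{ii}=0$. Our assumption on the network is
$$\|\hat a-\hat\epsilon\|=o(d),\qquad \max_i k_i=O(d), \tag{1}$$
where $\|\cdot\|$ is the operator norm.

Condition (1) says that the network has no large-scale structure beyond that recorded in $W$. By the matrix Bernstein and Chernoff inequalities, it holds with high probability if edges are drawn independently with probabilities $\hat\epsilon_{ij}$ and $d\gg\ln N$. It also holds, with $n=1$, for every regular graph whose nontrivial eigenvalues are $o(d)$. From now on the network is fixed and only the patterns are random.

For families of numbers or vectors indexed by classes we write
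$$(Wx)_a=\sum_bW_{ab}p_bx_b,\qquad (x,y)=\sum_ap_a\,x_a\cdot y_a .$$
Typical neurons of class $a$ have degree close to $\kappa_ad$, where $\kappa=W\mathbf 1$. Angles denote averages over neurons, and $\langle\cdot\rangle_a$ the average over class $a$.

Let $T_c$ be the largest eigenvalue of $x\mapsto Wx$. It is simple, with a positive eigenvector $v$, which we normalize by $(v,v)=1$. It is the critical temperature of the single-pattern mean-field equations $x_a=\tanh[(Wx)_a/T]$. By (1), the spectral radius of $\hat a$ is $(T_c+o(1))d$.

Uncorrelated networks have $W_{ab}=\kappa_a\kappa_b$ and $T_c=\langle\kappa^2\rangle$. The networks of Ref. [5], with assortativity exponent $\beta$, have
$$W_{ab}=\kappa_a+\kappa_b-1+\frac{\langle\kappa^2\rangle-1}{\langle\kappa^{\beta+2}\rangle-\langle\kappa^{\beta+1}\rangle}\,
\frac{(\kappa_a^{\beta+1}-\langle\kappa^{\beta+1}\rangle)(\kappa_b^{\beta+1}-\langle\kappa^{\beta+1}\rangle)}{\langle\kappa^{\beta+1}\rangle}. \tag{2}$$
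They are covered whenever $\kappa$ takes finitely many values and these entries are positive. In that case $T_c$ is the largest root of the cubic equation derived there.

### C. Order parameters

The overlaps of class $a$ with the patterns form the vector $m_a(s)=\langle\xi_is_i\rangle_a\in\mathbb R^P$. We write $\mathbf m=(m_1,\dots,m_n)$ and measure distances with the inner product $(\cdot,\cdot)$. For a set $C$ of overlap values, $C^\delta$ is its closed $\delta$-neighborhood, and
$$Z(C)=\sum_{s:\ \mathbf m(s)\in C}e^{H(s)/T}.$$

Since $P=o(N)$, the unit sphere of $\mathbb R^P$ has nets of any fixed mesh with $e^{o(N)}$ points. Bernstein's inequality then gives, for each $\delta>0$ and with exponentially small probability of failure,
$$\big|\langle(\xi_i\cdot e)^2\rangle_a-1\big|\le\delta,\qquad \big|\langle|\xi_i\cdot e|\rangle_a-E|\xi_1\cdot e|\big|\le\delta \tag{3}$$
for all classes and all unit vectors $e$. In particular we may assume $|m_a(s)|\le2$ for every $s$.

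Set $B=(\hat a-\hat\epsilon)/d$ and $\eta=\|B\|\to0$. Uniformly in $s$, the function $H$ then splits into signal and crosstalk:
$$H(s)=\frac N2(\mathbf m,W\mathbf m)+X(s)+o(N),\qquad X(s)=\frac12\sum_{i,j}B_{ij}\,\xi_i\cdot\xi_j\,s_is_j. \tag{4}$$

## III. Analysis and results

### A. Gaussian crosstalk

Let $\tilde X(s)=\sum_{i<j}J_{ij}s_is_j$. Here the $J_{ij}=J_{ji}$ are centered Gaussian variables of variance $\alpha W_{ab}/N$, independent of each other and of the patterns. Define $\tilde Z(C)$ like $Z(C)$, with $H$ replaced by $\frac N2(\mathbf m,W\mathbf m)+\tilde X$.

**Lemma 1.** *Fix $\delta>0$. For every non-random set $C$, with probability $1-O(1/N)$ uniformly in $C$,*
$$Z(C)\le e^{\delta N}\tilde Z(C^\delta),\qquad \tilde Z(C)\le e^{\delta N}Z(C^\delta).$$

*Proof.* Put $u_i^\nu(s)=\sum_jB_{ij}\xi_j^\nu s_j$. This does not depend on $\xi_i^\nu$, it is bounded by (1), and
$$X(s)=\frac12\sum_{i,\nu}\xi_i^\nu s_iu_i^\nu(s).$$
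For two configurations let $R_a=\langle s_is_i'\rangle_a$ and
$$\Gamma(s,s')=\frac12\sum_{i,\nu}s_is_i'\,u_i^\nu(s)u_i^\nu(s').$$

*Step 1: two uniform estimates.* We claim that
$$E\max_{s,s'}\Big|\Gamma(s,s')-\frac{\alpha N}2(R,WR)\Big|=o(N),\qquad E\max_s\sum_{i,\nu}|u_i^\nu(s)|^3=o(N). \tag{5}$$

Write $D_s$ for the diagonal matrix with entries $s_i$. Then $2\Gamma=\sum_\nu\xi^\nu\cdot A\xi^\nu$ with $A=D_sBD_sD_{s'}BD_{s'}$. Since $\sum_jB_{ij}^2=O(1/d)$, we have $\|A\|\le\eta^2$ and $P\|A\|_F^2=O(\eta^2N)$. The Hanson–Wright inequality gives
$$\Pr(|\Gamma-E\Gamma|>tN)\le2\exp[-cN\min(t,t^2)/\eta^2].$$
This survives a union bound over the $4^N$ pairs, so $E\max|\Gamma-E\Gamma|=o(N)$.

With $x_i=s_is_i'$ we have $E\Gamma=\frac P2\sum_{i,j}B_{ij}^2x_ix_j$. Now $d^2B_{ij}^2=\hat a_{ij}-2\hat a_{ij}\hat\epsilon_{ij}+\hat\epsilon_{ij}^2$, and the last two terms have total size $O(d^2)=o(Nd)$. Replacing $\hat a$ by $\hat\epsilon$ by means of (1) proves the first claim. It follows that $E\max_s\sum_{i,\nu}(u_i^\nu)^2=O(N)$.

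For the second claim, fix $t>0$ and let $f_s$ be the Euclidean distance from $(u_i^\nu(s))_{i,\nu}$ to the cube $[-t,t]^{NP}$. This is a convex, $\eta$-Lipschitz function of the patterns, and
$$Ef_s^2\le t^{-2}\sum_{i,\nu}E(u_i^\nu)^4=O(NP/d^2)=o(N).$$
Talagrand's concentration inequality for convex functions and a union bound give $E\max_sf_s^2=o(N)$. Since the $u_i^\nu$ are bounded, $\sum|u|^3\le2t\sum u^2+O(f_s^2)$. Letting $t\to0$ completes the proof of (5).

*Step 2: interpolation.* Let $\psi$ be a function of $\mathbf m$ whose gradient is bounded and Lipschitz, with constants independent of $N$. For $0\le t\le1$ put
$$Y_t(s)=\frac{\sqrt t\,X(s)+\sqrt{1-t}\,\tilde X(s)}T+N\psi(\mathbf m(s)),\qquad \Lambda_t=\ln\sum_se^{Y_t(s)}.$$
Let $\mu_t\propto e^{Y_t}$, and write $\mu_t[\cdot]$ for the average over independent samples $s,s'$.

Flipping the bit $\xi_i^\nu$, with $i$ in class $a$, changes $Y_t(s)$ by $-2\xi_i^\nu\Delta_i^\nu(s)$, where
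$$\Delta_i^\nu(s)=s_i\Big[\frac{\sqrt t}T u_i^\nu(s)+c_a^\nu(s)\Big]+O(1/N),\qquad c_a^\nu=\frac N{N_a}\frac{\partial\psi}{\partial m_a^\nu}.$$
Here $\sum_\nu(c_a^\nu)^2=O(1)$ and $\Delta_i^\nu$ is bounded. The flip therefore multiplies $\mu_t(s)$ by
$$1-2\xi_i^\nu\big(\Delta_i^\nu(s)-\mu_t[\Delta_i^\nu]\big)+O\big(\Delta_i^\nu(s)^2+\mu_t[(\Delta_i^\nu)^2]\big).$$
Symmetrizing each term of $X$ over its bit $\xi_i^\nu$, we obtain
$$E\mu_t[X]=\frac12\sum_{i,\nu}E\mu_t\Big[s_iu_i^\nu(s)\big(\Delta_i^\nu(s)-\Delta_i^\nu(s')\big)+O\Big(|u_i^\nu(s)|\big(\Delta_i^\nu(s)^2+\Delta_i^\nu(s')^2\big)\Big)\Big].$$

The part of $\Delta$ proportional to $u$ contributes $(\sqrt t/T)\,E\mu_t[\Gamma(s,s)-\Gamma(s,s')]$ to the first term. Everything else is $o(N)$, for the following reasons.

- The terms linear in $c_a$ have the form $c_a\cdot\Xi D_sBx$, where $\Xi$ is the $P\times N$ matrix of patterns and $|x|\le\sqrt N$. As $E\|\Xi\|=O(\sqrt N)$, they contribute $O(\eta N)$.
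- The terms cubic in $u$ are $o(N)$ by (5) and Hölder's inequality.
- The terms $|u|c^2$ sum to $O(\eta N)$, since $\sum_i|u_i^\nu|\le\eta N$ for each $\nu$.
- The corrections $O(1/N)$ sum to $O(P)$.

The covariance of $\tilde X$ is $\frac{\alpha N}2(R,WR)+o(N)$. Gaussian integration by parts and (5) thus give $|dE\Lambda_t/dt|\le o(N)/\sqrt t$, and so $E\Lambda_1-E\Lambda_0=o(N)$.

A flip changes $\Lambda_t$ by $O(\mu_t[|\Delta_i^\nu|])$. The Efron–Stein and Gaussian Poincaré inequalities therefore give $\operatorname{Var}\Lambda_t=O(N)$. Hence $|\Lambda_1-\Lambda_0|\le\delta N/4$ with probability $1-O(1/N)$.

*Step 3: sets.* A bounded Lipschitz function on a Hilbert space can be approximated uniformly by functions with bounded Lipschitz gradient, with constants independent of the dimension [25]. So the last conclusion holds, with $\delta/2$ in place of $\delta/4$, for
$$\psi(\mathbf m)=\frac1{2T}(\pi\mathbf m,W\pi\mathbf m)-K\min\{\operatorname{dist}(\mathbf m,C),\delta\}.$$
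Here $\pi$ is the projection onto the ball of radius 2, and $K$ is any constant.

By the Hanson–Wright and Gaussian tail bounds, $\max|X|$ and $\max|\tilde X|$ are $O(N)$ except with exponentially small probability. If no configuration has overlaps in $C$, there is nothing to prove. Otherwise, for large $K$, configurations outside $C^\delta$ carry less than half of both $e^{\Lambda_0}$ and $e^{\Lambda_1}$. Together with (4), this gives the two inequalities. ∎

### B. The free-energy landscape

Split each class into $L$ *groups* of asymptotically equal sizes $N_g$, and let $y_g(s)$ be the mean of $s$ over group $g$. A *slice* is the set of configurations with a given vector $y\in[-1,1]^{nL}$. Put
$$S_{N,L}(y)=\frac1N E\ln\sum_{s:\ y(s)=y}e^{\tilde X(s)/T}.$$
The logarithm deviates from its mean by $tN$ with probability at most $2e^{-ct^2N}$. We may therefore replace it by its mean simultaneously for all slices of $e^{o(N)}$ splittings chosen independently of $J$.

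These functions are equicontinuous. Suppose group $g$ has $n_+$ positive and $n_-\ge1$ negative neurons. Flipping a uniformly chosen negative one carries the uniform measure on the slice to the uniform measure on the next slice, $y'$. The mean change in $\tilde X$ is at most $2\|J\|\sqrt{N/n_-}$ in absolute value, and the ratio of the sizes of the two slices is $n_-/(n_++1)$. Jensen's inequality in both directions, with $E\|J\|=O(1)$, gives
$$N|S_{N,L}(y')-S_{N,L}(y)|=O\big(\sqrt{N/n_-}+\sqrt{N/(n_++1)}\big).$$

Hence every sequence of networks has a subsequence along which $S_{N,L}\to S_L$ uniformly, for all $L$. **We work along an arbitrary such subsequence.** None of the thresholds below depends on this choice.

Each $S_L$ is continuous on the cube and locally Lipschitz in its interior. It is even in each coordinate, because reversing all neurons of a group preserves the law of $\tilde X$. It does not depend on the exact group sizes, because moving $o(N)$ neurons between the groups of a class changes every $y(s)$ by $o(1)$.

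Now consider states with macroscopic overlap on $\ell$ patterns, for any fixed $\ell$. Take $L=2^\ell$, and label the groups $(a,\xi)$ by the first $\ell$ pattern bits $\xi\in\{\pm1\}^\ell$. On a slice, the first $\ell$ overlaps are $m_a(y)=E_\xi[\xi\,y_{a,\xi}]$ up to $o(1)$, where $E_\xi$ is the uniform average. For $m\in(\mathbb R^\ell)^n$ define
$$F(m)=\max\{S_L(y):m(y)=m\}+\frac1{2T}(m,Wm), \tag{6}$$
with $F=-\infty$ if there is no such $y$. We regard $m$ as a point of $(\mathbb R^P)^n$ by adding zeros.

**Lemma 2.** *If $F(m)>-\infty$, $t>0$ and $\delta$ is small enough, then $|N^{-1}\ln Z(\{m\}^\delta)-F(m)|\le t$ with probability $1-O(1/N)$.*

*Proof.* By Lemma 1 it is enough to treat $\tilde Z$. The upper bound follows from the continuity of $S_L$, since there are only polynomially many slices.

For the lower bound, take a slice approaching the maximizer in (6). The measure proportional to $e^{\tilde X/T}$ on this slice is independent of the patterns $\nu>\ell$. For fixed $s$, the sum $\sum_{\nu>\ell}(m_a^\nu)^2$ exceeds any given positive constant with exponentially small probability, since $P=o(N)$. By Markov's inequality, at least half of the weight of the slice lies in $\{m\}^\delta$, except with exponentially small probability. ∎

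Thus $-TF(m)$ is the free energy per neuron of the actual network at overlaps $m$. In the spirit of Ref. [2], we call $m\ne0$ a **retrieval state** if $F$ is finite and has a local maximum there, for some $\ell$. This includes metastable states and mixtures.

### C. Cavity equations

Let
$$G_a^0(x)=E\tanh\big(x+z\sqrt{\alpha\kappa_a}/T\big).$$
Let $\mathcal C_a$ be the set of odd real functions $G$ with three properties:

- $G$ extends analytically to the strip $|\operatorname{Im}x|<\pi/4$, with $|G|\le1$ there;
- $G$ is concave on $[0,\infty)$;
- $G_a^0(x)\le G(x)\le x$ for $x\ge0$.

By Montel's theorem, $\mathcal C_a$ is compact under locally uniform convergence. Its members are analytic, bounded and not constant, so they are strictly concave on $[0,\infty)$. Each is an increasing bijection from $\mathbb R$ onto $(-1,1)$.

**Proposition 3.** *Let $\phi$ be continuously differentiable, and suppose that $S_L+\phi$ has a local maximum at $y$. For a group $g$ in class $a$ put $h_g=(L/p_a)\,\partial\phi/\partial y_g$, evaluated at $y$. Then there are numbers $q_a\in[0,1]$ and continuous functions $f_a:\mathbb R\to[-1,1]$ such that, with $\sigma_a=\sqrt{\alpha(Wq)_a}/T$, the function $G_a(x)=Ef_a(x+\sigma_az)$ belongs to $\mathcal C_a$ and*
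$$y_g=G_a(h_g),\qquad q_a=\frac1L\sum_{g\in a}Ef_a(h_g+\sigma_az)^2. \tag{7}$$
*If $T^2>\alpha T_c$, one can take $f_a=\tanh$.*

*Proof. Step 1: removing neurons.* Subtracting a large multiple of $|\cdot-y|^2$ from $\phi$ makes $y$ the unique global maximizer without changing $h$. Under the measure proportional to $\exp[\tilde X(s)/T+N\phi(y(s))]$, the vector $y(s)$ then converges to $y$. This remains true if terms of uniform size $o(N)$ are added to the exponent.

Remove one neuron $\varepsilon_g$ from each group, and call the remaining configuration $\tau$. The terms containing the removed neurons are
$$\sum_g\varepsilon_g\,[h_g+z_g(\tau)]$$
plus two errors. One is the interaction among them, of order $N^{-1/2}$. The other is bounded and vanishes as $y(\tau)\to y$. The $z_g$ are centered Gaussian fields, independent of each other and of the measure on $\tau$. Their covariance is $\alpha T^{-2}(WR)_a+o(1)$, where $R$ is the vector of class overlaps of $\tau$ and $\tau'$.

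*Step 2: the structure of overlaps.* We use the following result of Panchenko (Ref. [17], Theorems 2–4 and Sec. 5, based on Ref. [26], Theorems 2.13, 2.17 and 3.2). One can add to the exponent for $\tau$ an independent centered Gaussian process, whose covariance is $N^{2/3}$ times a uniformly bounded and Lipschitz function of $R$, so that along a subsequence:

- the array of overlaps of independent samples converges in law;
- in the limit, $R_a=q_a(t)$, where $t=\sum_bp_bR_b$ and each $q_a:[0,1]\to[0,1]$ is nondecreasing and Lipschitz;
- the limiting array is the weak limit of the arrays generated by Ruelle probability cascades, for any finitely supported laws converging to the law $\rho$ of $t$.

This part of Ref. [17] needs only concentration of the free energy. It does not use definiteness of $W$, and it is unaffected by the deterministic term $N\phi$.

Defining the same perturbation on all $N$ neurons changes its covariance by $O(N^{-1/3})$. By Gaussian interpolation, this changes bounded averages by $o(1)$. The neurons of a group are then exchangeable. Hence, for every continuous $\omega$ and with $E$ including the thermal average,
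$$E\varepsilon_g\to y_g,\qquad E\Big[\Big(R_a-\frac1L\sum_{g\in a}\varepsilon_g\varepsilon_g'\Big)\omega(t)\Big]\to0. \tag{8}$$

After summing over $\varepsilon$, these are expectations of ratios whose denominators are powers of the average of $\prod_g\cosh(h_g+z_g)\ge1$. By truncation and polynomial approximation, they are continuous functionals of the law of the overlap array (Ref. [26], Theorem 1.3 and its proof). We may therefore evaluate them on cascades.

*Step 3: evaluation on a cascade.* Approximate $\rho$ by laws with atoms $t_0<\dots<t_I$ of masses $\zeta_{j+1}-\zeta_j$, where $0=\zeta_0<\dots<\zeta_{I+1}=1$. Always take $t_0=\min\operatorname{supp}\rho$. Fix a class $a$, put $Q_j=\alpha T^{-2}(Wq(t_j))_a$, and define
$$\Phi_I=\ln\cosh,\qquad \Phi_{j-1}(x)=\frac1{\zeta_j}\ln E\exp\zeta_j\Phi_j\big(x+z\sqrt{Q_j-Q_{j-1}}\big). \tag{9}$$
The variance left over above $Q_I$ only produces a constant factor.

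Let $x_0=h_g+z\sqrt{Q_0}$. Obtain $x_j$ from $x_{j-1}$ by the Gaussian step in (9), reweighted by $e^{\zeta_j\Phi_j}$. Then $M_j=\Phi_j'(x_j)$ is a martingale. The standard cascade identities (Ref. [27], Secs. 14.2 and 14.3) state that, after the removed neurons are restored:

- the law of $t$ is unchanged;
- the mean of $\varepsilon_g$ is $EM_0$;
- the mean of $\varepsilon_g\varepsilon_g'$ given $t=t_j$ is $EM_j^2$.

They also represent any function produced by (9) as $E\ln\sum_\gamma w_\gamma\cosh(x+z_\gamma)$, with random weights $w_\gamma$ and fields $z_\gamma$. Its derivative therefore equals
$$E\tanh(x+Y),\qquad e^{2Y}=\frac{\sum_\gamma w_\gamma e^{z_\gamma}}{\sum_\gamma w_\gamma e^{-z_\gamma}}. \tag{10}$$
In particular, its second derivative lies in $[0,1]$.

A reweighted step is the transition of the diffusion $dx=\zeta_j\Phi'\,dQ+d\mathcal B$, where $\mathcal B$ is Brownian motion and $\Phi$ is given by (9) with the variance still remaining. Along it, $dM=\Phi''\,d\mathcal B$ by Itô's formula. Consequently
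$$EM_0^2\le EM_j^2\le EM_0^2+Q_j-Q_0.$$

Let $f_a$ be a subsequential limit of the bounded, 1-Lipschitz functions $\Phi_0'$, and put $q_a=q_a(t_0)$. The first relation in (8) gives $y_g=G_a(h_g)$. Using the second with $\omega\ge0$ concentrated near a point $t\in\operatorname{supp}\rho$, we get
$$0\le q_a(t)-\frac1L\sum_{g\in a}Ef_a(h_g+\sigma_az)^2\le\frac\alpha{T^2}\big(W[q(t)-q(t_0)]\big)_a .$$
At $t=t_0$ this completes (7). If $\alpha T_c<T^2$, taking the inner product with $v$ shows that $q(t)=q(t_0)$ on the whole support. Then $\rho$ is a single atom, so we can take $I=0$ and $f_a=\tanh$.

*Step 4: $G_a\in\mathcal C_a$.* Since $\mathcal C_a$ is closed, it suffices to check this on a cascade. Analyticity and the upper bounds follow from (10), because $|\tanh|\le1$ in the strip.

For concavity we use the GHS inequality of Ellis, Monroe and Newman [28]. It states that if $V$ is even, continuously differentiable and unbounded above at infinity, with $V'$ convex on $[0,\infty)$, then $\ln\int e^{hx-V(x)}dx$ has a concave derivative for $h\ge0$. Write $D=Q_j-Q_{j-1}$, which we may assume positive, and take $V(x)=x^2/(2D)-\zeta_j\Phi_j(x)$. This shows that concavity on $[0,\infty)$ passes from $\Phi_j'$ to $\Phi_{j-1}'$. The final Gaussian average is the limit $\zeta\to0$ of such a step.

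For the lower bound, let $x\ge0$ and $Y=x+z\sqrt D$. Given $|Y|$, the mean of $\Phi_j'(Y)$ is $\Phi_j'(|Y|)\tanh(x|Y|/D)$. Both this and the weight $e^{\zeta_j\Phi_j(Y)}$ increase with $|Y|$. By Chebyshev's association inequality, $\Phi_{j-1}'(x)\ge E\Phi_j'(Y)$.

The same conditioning shows that Gaussian averaging preserves the order of odd functions on $[0,\infty)$. Iterating gives $G_a(x)\ge E\tanh(x+z\sqrt{Q_I})$. This is at least $G_a^0(x)$, since $Q_I\le\alpha\kappa_a/T^2$ and $\tanh(x+u)+\tanh(x-u)$ decreases with $|u|$. ∎

We now apply the proposition to a retrieval state $m$. A maximizer $y$ in (6) is a local maximum of $S_L+\phi$ for $\phi(y)=(m(y),Wm(y))/2T$. With $b=Wm$, the fields are $h_{a,\xi}=\xi\cdot b_a/T$. Every retrieval state therefore satisfies
$$m_a=E[\xi f_a(Y_a)]=E_\xi[\xi\,G_a(\xi\cdot b_a/T)],\qquad q_a=Ef_a(Y_a)^2, \tag{11}$$
where
$$Y_a=\frac{\xi\cdot b_a+z\sqrt{\alpha(Wq)_a}}T .$$
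All effects of replica symmetry breaking are contained in the functions $f_a$, which we shall not need to determine.

### D. One pattern at a time

For a slice $y$, let $\bar y_a=(L^{-1}\sum_{g\in a}y_g^2)^{1/2}$. The next lemma says that it is best to share the activity evenly within each class.

**Lemma 4.** *We have $S_L(y)\le S_1(\bar y)$. For every $\delta>0$ there is $c>0$, independent of $L$, such that $S_L(y)\le S_1(\bar y)-c$ whenever the variance of $y_g^2$ over the groups of some class exceeds $\delta$.*

*Proof.* By evenness and continuity we may take $0<y_g<1$. At a point where $S_L$ is differentiable, there is a continuously differentiable $\phi$ for which $S_L+\phi$ has a local maximum. Proposition 3 and Rademacher's theorem thus give, almost everywhere,
$$\frac{\partial S_L}{\partial y_g}=-\frac{p_a}L\,G_a^{-1}(y_g). \tag{12}$$
The function $G_a\in\mathcal C_a$ depends on the point, but it is the same for all groups of the class.

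In the variables $u_g=y_g^2$, the derivative is $-(p_a/L)\vartheta_a(u_g)$, with $\vartheta_a(u)=G_a^{-1}(\sqrt u)/(2\sqrt u)$. This function is strictly increasing, because $G_a$ is strictly concave.

Consider the path $u_g(t)=(1-t)u_g+t\bar y_a^2$. By Fubini's theorem, for almost every starting point, (12) holds at almost every $t$. At such $t$,
$$\frac{dS_L}{dt}=\sum_a\frac{p_a}{2L^2}\sum_{g,g'\in a}\big[\vartheta_a(u_g(t))-\vartheta_a(u_{g'}(t))\big](u_g-u_{g'})\ge0.$$
At $t=1$ all groups of class $a$ have mean $\bar y_a$. That slice is contained in the one with class means $\bar y$, so $S_L\le S_1(\bar y)$ there. This proves the first claim.

If the variance in class $a$ exceeds $\delta$, at least a fraction $\delta$ of its pairs have $|u_g-u_{g'}|\ge\sqrt\delta$. For $t\le1/2$ these pairs remain at least $\sqrt\delta/2$ apart. The increase of $\vartheta_a$ over an interval of that length has a positive lower bound, uniform over $\mathcal C_a$. Indeed, the middle third of the interval lies in a fixed compact subset of $(0,1)$, and $\mathcal C_a$ is compact. Integrating over $t\le1/2$ proves the second claim. ∎

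For $\ell=1$, Eq. (6) reads $F(x)=S_1(x)+(x,Wx)/2T$. Replacing each $x_a$ by $|x_a|$ cannot decrease it. Let $F^*$ be its maximum and $\mathcal M$ the set of its maximizers in $[0,1]^n$. Every nonzero point of $\mathcal M$ is a retrieval state. We say that the network is in the **memory phase** if $0\notin\mathcal M$.

Let $\mathcal P_\nu$ be the set of overlaps with $(m_a^\nu)_a\in\mathcal M$ and all other components zero. Let $\mathcal P$ be the union of the $2P$ sets $\pm\mathcal P_\nu$.

**Theorem 1.** *Under the assumptions of Sec. II, for every small $\delta>0$ there is $c>0$ such that the following hold with probability tending to one.*

*(i) In equilibrium at most one pattern is recalled: $\mu(\mathbf m\notin\mathcal P^\delta)\le e^{-cN}$.*

*(ii) In the memory phase, all $P$ patterns are stored. For each $\nu$, the dynamics started from $\mu$ conditioned on $\mathcal P_\nu^\delta$ remains in that set for $e^{cN}$ steps with probability at least $1-e^{-cN}$.*

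*Proof.* Fix a large $L$ and a net of mesh $1/L$ in the unit sphere of $\mathbb R^P$. For each choice of net points $e_1,\dots,e_n$, order the neurons of class $a$ by $\lambda_i=\xi_i\cdot e_a$ and cut them into $L$ consecutive groups of equal size. This gives $e^{o(N)}$ splittings, independent of $J$.

To each configuration $s$ assign a splitting in which every $e_a$ is within $1/L$ of the direction of $m_a(s)$. Let $y$ be the slice of $s$ in that splitting.

By (3), truncating $\lambda$ at $\pm\sqrt L$ changes it by $O(L^{-1/2})$ in mean absolute value. The oscillations of the truncated function over the $L$ groups add up to at most $2\sqrt L$. Writing $g(i)$ for the group of $i$, we conclude that
$$|m_a|=\langle\lambda_iy_{g(i)}\rangle_a+O(L^{-1/2})\le\bar y_a+O(L^{-1/2}). \tag{13}$$
By Lemma 4 and the positivity of the entries of $W$,
$$S_L(y)+\frac{(\mathbf m,W\mathbf m)}{2T}\le S_1(\bar y)+\frac{(\bar y,W\bar y)}{2T}+O(L^{-1/2})\le F^*+O(L^{-1/2}). \tag{14}$$
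Sum over splittings and slices, and let $L\to\infty$. With Lemmas 1 and 2, this shows that the full partition function is $e^{N(F^*+o(1))}$.

Call $s$ *good* if the left side of (14) is at least $F^*-1/L$. The other configurations contribute at most $e^{N(F^*-1/L+o(1))}$ to $\tilde Z$. By Lemma 1, part (i) will follow if, for large $L$, all good configurations lie in $\mathcal P^{\delta/2}$.

Write $\approx$ for equality up to an error that vanishes, uniformly over good $s$, as $N\to\infty$ and then $L\to\infty$. Near-equality in (14) gives
$$\operatorname{dist}(\bar y,\mathcal M)\approx0,\qquad \langle(|y_{g(i)}|-\bar y_a)^2\rangle_a\approx0,\qquad m_a\cdot m_b\approx\bar y_a\bar y_b$$
for all $a$ and $b$. The middle relation uses the second claim of Lemma 4.

If every $\bar y_a\le\delta/8$, we are done. Otherwise choose $a$ with $\bar y_a>\delta/8$. Then (13) and (3) give $E|\xi_1\cdot e_a|\approx1$. Since $E(\xi_1\cdot e_a)^2=1$, the variable $|\xi_1\cdot e_a|$ is close to 1 in mean square. Its sixth moment is bounded, so
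$$1\approx E(\xi_1\cdot e_a)^4=3-2\sum_\nu(e_a^\nu)^4 .$$
Thus $e_a$ is close to a coordinate vector, up to sign. The relations $m_b\cdot m_{b'}\approx\bar y_b\bar y_{b'}$ now give $m_b\approx\bar y_be_a$ for every $b$. This proves (i).

For (ii), let $c'$ be the constant obtained in (i). By Lemma 2, $\mu(\mathcal P_\nu^\delta)\ge e^{-c'N/2}$ for all $\nu$, with probability $1-o(1)-O(P/N)$. For small $\delta$, the sets $\pm\mathcal P_\nu^\delta$ are a fixed distance apart, whereas one step moves $\mathbf m$ by $O(\sqrt P/N)$. To leave $\mathcal P_\nu^\delta$, the dynamics must therefore visit the complement of $\mathcal P^\delta$. By stationarity of $\mu$, this has probability at most $e^{-c'N/2}$ at each step. Take $c=c'/4$. ∎

### E. Assortativity and capacity

**Theorem 2.** *Under the assumptions of Sec. II:*

*(i) If $\alpha\ge T_c$ or $T\ge T_c$, there is no retrieval state, and $\mathbf m\to0$ in equilibrium.*

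*(ii) If $\alpha\le T<T_c$, the network is in the memory phase.*

*(iii) If $\sqrt{\alpha T_c}<T<T_c$, every $x\in\mathcal M$ is a nonzero solution, for some $q$, of*
$$x_a=E\tanh\frac{(Wx)_a+z\sqrt{\alpha(Wq)_a}}T,\qquad q_a=E\tanh^2\frac{(Wx)_a+z\sqrt{\alpha(Wq)_a}}T. \tag{15}$$

*The storage capacity, maximized over temperature, is therefore*
$$\alpha_c=T_c,$$
*whether it is defined by the memory phase or by the existence of a retrieval state. Equivalently, the critical number of patterns is $(1+o(1))\|\hat a\|$.*

*Proof of (i).* Let $m$ be a retrieval state. By (11), some $b_a$ is nonzero. Bessel's inequality gives
$$|m_a|\le\big(E_\xi G_a(\xi\cdot b_a/T)^2\big)^{1/2}\le|b_a|/T\le(W|m|)_a/T,$$
and the middle inequality is strict when $b_a\ne0$. Taking the inner product with $v$ yields $T<T_c$.

Bessel's inequality also gives $|m_a|^2\le q_a$, so $q\ne0$ and every $(Wq)_a$ is positive. Since $f_a$ is continuous and not identically zero, every $q_a$ is then positive. Put
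$$u_a=\frac{|m_a|^2}{q_a}\le1,\qquad \theta_a=\frac{|b_a|^2}{\alpha(Wq)_a}.$$

We regard $Y_a$ as the output of a Gaussian channel with input $\xi$ and signal-to-noise ratio $\theta_a$. With $\mathcal I$ denoting mutual information,
$$u_a\le\sum_\nu E\big(E[\xi^\nu|Y_a]\big)^2\le2\sum_\nu\mathcal I(\xi^\nu;Y_a)\le2\,\mathcal I(\xi;Y_a)\le\ln(1+\theta_a).$$
The four steps use, in order, the Cauchy–Schwarz inequality in (11), Pinsker's inequality, the independence of the bits, and the capacity of the Gaussian channel.

On the other hand, with $t_a=b_a/(Wq)_a$, expanding the square gives
$$(Wu)_a-\alpha\theta_a=\sum_cW_{ac}p_c\,\frac{|m_c-q_ct_a|^2}{q_c}\ge0. \tag{16}$$
Altogether,
$$u_a\le\ln(1+\theta_a)\le\theta_a\le(Wu)_a/\alpha. \tag{17}$$
The middle inequality is strict for some $a$. The inner product with $v$ gives $(v,u)<(T_c/\alpha)(v,u)$, so $\alpha<T_c$.

When there is no retrieval state, $\mathcal M=\{0\}$, and Theorem 1 gives $\mathbf m\to0$.

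*Proof of (ii).* By Jensen's inequality, $F(0)\le\ln2+\alpha/4T^2$. Now $F^*$ is the limit of
$$\frac1NE\ln\sum_s\exp\frac1T\sum_{i<j}\Big(J_{ij}+\frac{W_{ab}}N\Big)s_is_j ,$$
where $a$ and $b$ are the classes of $i$ and $j$. Let $D_N(\alpha)$ be this quantity minus $\ln2+\alpha/4T^2$. It suffices to show that $\liminf D_N(\alpha)>0$.

Raising the load from $\alpha$ to $T$ adds independent Gaussian couplings. Jensen's inequality for these gives $D_N(\alpha)\ge D_N(T)-o(1)$.

At $\alpha=T$ the model is on the Nishimori line [22]. Up to $o(1)$, $D_N(T)$ is $1/N$ times the relative entropy, with respect to pure noise, of the observations $\sqrt{W_{ab}/TN}\,s_i^*s_j^*+z_{ij}$, $i<j$. Here the $s_i^*$ are independent fair signs and the $z_{ij}$ are independent standard Gaussians. By Theorem 1 of Behne and Reeves [23], applied with their matrix $\Lambda$ equal to $W/2T$, it converges to
$$\max_{x\in[0,1]^n}\ \inf_{r\in[0,\infty)^n}\Big\{\sum_ap_a\Big[D(r_a)-\frac{r_ax_a}2\Big]+\frac{(x,Wx)}{4T}\Big\},$$
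where $D(r)=E\ln\cosh(r+z\sqrt r)-r/2$.

The function $D$ is convex and equals $r^2/4+O(r^3)$ near zero. For $x=tv$ with small $t>0$, the infimum is therefore $\frac{t^2}4(T_c/T-1)+o(t^2)$, which is positive.

*Proof of (iii).* In this range $\alpha<T<T_c$, so $x\ne0$ by (ii). Equations (15) are (11) with $\ell=1$ and $f_a=\tanh$. ∎

The matrix (2) has rank at most three. For the networks of Ref. [5], Eqs. (15) therefore close on six order parameters, however many patterns are stored. Setting $\alpha=0$ in them recovers the fixed points of the three-dimensional map found there.

The effect of correlations can now be read off. Suppose that $\kappa$ is not constant, and let $r$ be the limiting Pearson coefficient of the degrees at the ends of an edge. Using $\kappa$ as a trial vector for $T_c$, as in known bounds on the spectral radius [29], we find
$$\alpha_c\ge\frac{(\kappa,W\kappa)}{(\kappa,\kappa)}=\langle\kappa^2\rangle+r\,\frac{\langle\kappa^3\rangle-\langle\kappa^2\rangle^2}{\langle\kappa^2\rangle}.$$
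The coefficient of $r$ is positive. Among networks satisfying (1), every one with $r>0$ thus has a strictly larger capacity than an uncorrelated one with the same degrees.

### F. Capacity and noise

Theorem 2 reaches the capacity at temperatures close to $T_c$. To see whether this much noise is needed, define
$$\chi_a(\alpha,T)=\frac1TE\operatorname{sech}^2\frac{z\sqrt{\alpha\kappa_a}}T=\int\frac{e^{-x^2T^2/2\alpha\kappa_a}}{\sqrt{2\pi\alpha\kappa_a}}\operatorname{sech}^2x\,dx .$$
This is the slope of $h\mapsto G_a^0(h/T)$ at zero. As $T$ decreases to zero, it increases to $\sqrt{2/\pi\alpha\kappa_a}$.

**Theorem 3.** *Under the assumptions of Sec. II:*

*(i) If the map $x\mapsto(\chi_a(Wx)_a)_a$ has spectral radius greater than one, the network is in the memory phase. This holds at all sufficiently low temperatures if $\alpha<2T_c^2/(\pi\max_a\kappa_a)$.*

*(ii) Suppose that $T_c>\frac\pi2\min_a\kappa_a$, and choose $T_0>0$ with $T_c\max_a\chi_a(T_c,T_0)>1$. Then there is $\alpha_0<T_c$ such that no retrieval state exists for $\alpha>\alpha_0$ and $0<T\le T_0$.*

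*Proof of (i).* Use (12) with $L=1$ and $G_a\ge G_a^0$. For small $x\ge0$,
$$F(x)-F(0)\ge\frac{(x,Wx)}{2T}-\sum_ap_a\int_0^{x_a}(G_a^0)^{-1}(t)\,dt=\frac1{2T}\Big[(x,Wx)-\sum_a\frac{p_ax_a^2}{\chi_a}\Big]+o(|x|^2).$$
The bracket is positive along the Perron vector of the given map. Its spectral radius is at least $T_c\min_a\chi_a$, which gives the last assertion.

*Proof of (ii).* Suppose not. By Theorem 2, there is then a sequence of retrieval states with $\alpha\to T_c$ from below and $T\le T_0$. Error terms now refer to this sequence, along which $\ell$ may vary.

Let $U=(v,u)>0$. The inner products of $v$ with the two ends of (17) are $U$ and $(1+o(1))U$. Each inequality in (17) therefore has slack $o(U)$. We draw three conclusions.

First, the $\theta_a$ are bounded, so $\theta_a-\ln(1+\theta_a)=o(U)$ implies $u_a^2\le\theta_a^2=o(U)$. Hence $U\to0$ and $|m_a|^2\le u_a\to0$.

Second, $Wu=T_cu+o(U)$. Since the eigenvalue $T_c$ is simple, $u=U(v+o(1))$.

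Third, fix one class in (16) and call the corresponding vector $t$. For every class $c$,
$$|m_c-q_ct|^2=o(Uq_c)=o(|m_c|^2).$$
It follows that $u_c=(1+o(1))q_c|t|^2$, and so $m_c=U|t|^{-2}(v_ct+o(|t|))$. Applying $W$ gives
$$b_a=T_cm_a+o(|m_a|)\quad\text{for every class }a. \tag{18}$$

We now bound the response of a class from below. The odd function $h\mapsto G_a^0(h/T)$ is the convolution of a function bounded by one with a Gaussian of variance $\alpha\kappa_a$. Its third derivative is therefore bounded uniformly in $T$. From (11), the bound $G_a\ge G_a^0$ on $[0,\infty)$, and $E_\xi(\xi\cdot b_a)^4\le3|b_a|^4$, we obtain
$$m_a\cdot b_a\ge E_\xi\big[(\xi\cdot b_a)\,G_a^0(\xi\cdot b_a/T)\big]\ge\chi_a(\alpha,T)|b_a|^2-O(|b_a|^4).$$
Here $b_a\ne0$, $b_a\to0$ and $\chi_a(\alpha,T)\ge\chi_a(\alpha,T_0)$. Comparison with (18) gives $T_c\,\chi_a(T_c,T_0)\le1$ for all $a$, contrary to the choice of $T_0$. ∎

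For $\alpha_0<\alpha<T_c$, the same network with the same synapses thus stores all its patterns when $\alpha\le T<T_c$, and has no retrieval state when $T\le T_0$.

The hypothesis of (ii) is mild. Since $\kappa=W\mathbf 1$, we always have $T_c\ge\langle\kappa^2\rangle^{1/2}$. Whatever the correlations, it is therefore enough that some class have degree below $2/\pi$ times the root-mean-square degree.

## IV. Discussion

For diluted networks satisfying (1), robustness to noise and storage capacity are the same number. The gain in critical temperature that de Franciscis, Johnson and Torres attributed to assortativity is also, by exactly the same factor, a gain in the number of memories. The result holds for each such network, however it was built. The classes need not even be defined by degree, so modular networks with positive connection densities are included.

The role of noise can be understood from Eq. (18). Close to capacity, no signal can be wasted, and this requires every class of neurons to respond to the pattern with the same susceptibility, $1/T_c$. Thermal noise acts equally on all neurons and can produce such a response. At low temperature the response is instead limited by crosstalk, which is weak for neurons of low degree. These then respond too strongly for (18) to hold. In the homogeneous spin glass, by contrast, the phase boundary is vertical [9, 10].

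The results have several limits. Our retrieval states are thermodynamic: we have not studied convergence from a corrupted cue, nor remanence caused by glassy trapping. The first step in the proof of Theorem 3(ii) shows that overlaps vanish as $\alpha\to T_c$, so recall near capacity is faint. Theorem 3 bounds the low-temperature phase boundary without locating it. We have also not treated parallel updating, or networks of fixed mean degree with hubs of degree $\sqrt N$ such as those simulated in Ref. [5]. Those hubs form a dense core, and it would be interesting to know whether its size sets a second limit on the capacity.
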